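\documentclass{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\LARGE\bf A Direct Proof of Strong Integral Input-to-State Stability\\ in Dynamical Flow Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A dynamical flow network describes mass that enters a graph, is routed along its links, and leaves. Nilsson and Coogan proved that an outflow-connected network, in which a link discharges exactly when it is non-empty, is integral input-to-state stable (iISS). They also proved an input-to-state stability (ISS) bound whenever the essential supremum of the load is below the lower limit of the total outflow at large states. If that limit is positive, the network is therefore Strong iISS. Their proof rests on a general Lyapunov theorem. We give a short, self-contained proof in which both bounds are cases of one inequality. The inequality is obtained by integrating the mass balance over three intervals, and the comparison functions are given by formulas. No comparison lemma, auxiliary differential equation, or result of ISS theory is used. The proof also applies to weighted norms and to outflows described by a differential inclusion.
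\end{abstract}

\begin{IEEEkeywords}
dynamical flow networks, input-to-state stability, Strong iISS, comparison functions
\end{IEEEkeywords}

\section{Introduction}

Roads and servers discharge at limited rates. A network built from them can be expected to keep its queues bounded under a light load, but not under every load. Under a heavy load, one can still hope to bound the queues in terms of the total mass that has arrived. The first kind of bound is input-to-state stability (ISS)~\cite{sontag89} for small inputs, and the second is integral input-to-state stability (iISS)~\cite{sontag98}. Chaillet, Angeli, and Ito~\cite{cai} named their conjunction Strong iISS.

Many stability results for flow networks require monotone dynamics; see the survey~\cite{como}. Nilsson and Coogan~\cite[Theorem~1]{nc} obtained both bounds without monotonicity, for outflow-connected networks whose links discharge exactly when they are non-empty. They observed that a linear function of the state satisfies a dissipation identity. The passage from this identity to bounds on trajectories is left to~\cite[Theorem~1]{cai}, and it is this passage that we simplify.

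The standard way to make it treats the two bounds separately. For iISS, Angeli, Sontag, and Wang~\cite[Section~IV]{asw} bound the dissipation rate from below by the product of an increasing and a decreasing function. They then establish a $\mc{KL}$ comparison lemma for an unforced scalar differential inequality, and extend it to a forced one; see also~\cite[Section~3.1]{ingalls}. For ISS, one shows that a sublevel set is invariant and applies a comparison lemma outside it~\cite{sontag89,sw}. Another route to ISS integrates the dissipation inequality to find a time at which the state is small, and then recovers a $\mc{KL}$ bound from a characterization of ISS by weaker properties~\cite{mw,jmpw}.

In this note, we prove both bounds at once and use none of these results. We pick the time $s\in[0,t]$ at which a dissipation term is least, and integrate over $[0,s]$, $[s,t]$, and $[0,t]$. The three resulting inequalities give a max--min formula for the transient term, from which its continuity, monotonicity, and decay can be read off.

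Several ingredients are borrowed. The linear function and its dissipation identity are from~\cite{nc}. The form of the iISS bound, including its factor $2$, is that of~\cite[Corollary~IV.3]{asw}. Reserving part of the dissipation to absorb the input outside a sublevel set is the classical ISS argument~\cite{sontag89,sw}, and locating a good time by integration is the idea used in~\cite{mw,jmpw}. Averaging a monotone function to make it continuous, and adding a term to make monotonicity strict, are common devices~\cite{kellett}. Our contribution is the max--min formula and its use to obtain both bounds from one computation.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:stability} contains the theorem and its proof. Section~\ref{sec:diffinc} carries the proof over to weighted norms and differential inclusions. Section~\ref{sec:examples} gives two examples showing that the qualifications in the theorem cannot be dropped.

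\subsection{Notation}

We write $\R_+=[0,\infty)$ and $c^+=\max\{c,0\}$. The norm $\norm{\cdot}$ is the $\ell_1$ norm, $\one$ is the vector of ones, and vectors and matrices are compared entry by entry. The class $\mc K_\infty$ consists of the increasing homeomorphisms of $\R_+$. A continuous function $\beta:\R_+^2\to\R_+$ is in $\mc{KL}$ if $\beta(r,t)$ vanishes for $r=0$, increases strictly in $r$, and decreases to zero as $t\to\infty$.

\section{Model}\label{sec:model}

Let $\mc E$ be the finite set of links of a directed multigraph. The state $x\in\mc X=\R_+^{\mc E}$ lists the mass on each link. Link $i$ receives an exogenous inflow $\lambda_i(t)\ge0$, which is locally integrable, and discharges at rate $f_i(x)$, where $f:\mc X\to\R_+^{\mc E}$ is locally Lipschitz. A fraction $R_{ij}$ of this discharge moves to link $j$, so that $R\ge0$ and $R\one\le\one$. The dynamics is
\begin{equation}\label{eq:dyn}
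\dot x=\lambda-(I-R^T)f(x).
\end{equation}
The hypotheses are those of~\cite{nc}.

\begin{assumption}\label{ass:routing}
The network is outflow connected: for each link $i$, there are a link $j$ and an integer $\ell\ge0$ with $(R^\ell)_{ij}>0$ and $(R\one)_j<1$.
\end{assumption}

\begin{assumption}\label{ass:flow}
For each link $i$ and each $y\in\mc X$, we have $f_i(y)>0$ exactly when $y_i>0$.
\end{assumption}

\medskip

The vectors $R^k\one$ are non-increasing in $k$, and Assumption~\ref{ass:routing} gives $(R^{\ell+1}\one)_i<(R^\ell\one)_i\le1$. Some power of $R$ thus has all row sums below one, and
\[
P:=(I-R^T)^{-1}=\sum_{k\ge0}(R^T)^k\ge I.
\]
As in~\cite{nc}, we work with the functions
\[
V(y)=\norm{Py}=\one^TPy,\qquad W(y)=\sum_{i\in\mc E}f_i(y)
\]
on $\mc X$. There is a constant $K$ with $\norm y\le V(y)\le K\norm y$, so the sublevel sets of $V$ are compact. The total outflow $W$ is continuous and vanishes only at the origin.

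Along a solution, put $v(t)=V(x(t))$, and call $u(t)=\norm{P\lambda(t)}$ the load. Multiplying~\eqref{eq:dyn} by $\one^TP$ gives the mass balance
\begin{equation}\label{eq:balance}
\dot v=u-W(x).
\end{equation}

Solutions are locally absolutely continuous, and differential relations hold almost everywhere. A solution that starts in $\mc X$ exists and stays in $\mc X$ for all $t\ge0$. Indeed, if $f$ is extended by $f(y)=f(y^+)$, then $\dot x_i\ge0$ whenever $x_i\le0$, and $\dot v\le u$ excludes blow-up.

\section{Strong iISS of Dynamical Flow Networks}\label{sec:stability}

\begin{definition}[\cite{cai}]\label{def:strong}
The system~\eqref{eq:dyn} is Strong iISS if there are $\beta\in\mc{KL}$, $\mu_1,\mu_2,\mu\in\mc K_\infty$, and $U_0>0$ such that every solution satisfies, for all $t\ge0$,
\[
\norm{x(t)}\le\beta(\norm{x(0)},t)+\mu_1\Big(\int_0^t\mu_2(\norm{\lambda(\tau)})\dd\tau\Big)
\]
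and, provided that $\bar\lambda:=\esssup_{\tau\ge0}\norm{\lambda(\tau)}<U_0$,
\[
\norm{x(t)}\le\beta(\norm{x(0)},t)+\mu(\bar\lambda).
\]
\end{definition}

\medskip

The theorem compares the two quantities
\[
\bar u=\esssup_{t\ge0}u(t),\qquad L=\liminf_{\norm y\to\infty}W(y)\in[0,\infty].
\]

\begin{theorem}[cf.\ {\cite[Theorem~1]{nc}}]\label{thm:main}
Under Assumptions~\ref{ass:routing} and~\ref{ass:flow}, there is a function $\beta\in\mc{KL}$, depending only on $R$ and $f$, with the following properties.
\begin{enumerate}
\item Every solution of~\eqref{eq:dyn} satisfies, for all $t\ge0$,
\begin{equation}\label{eq:iiss}
v(t)\le\beta(v(0),t)+2\int_0^tu(\tau)\dd\tau.
\end{equation}
\item If $L>0$, there is an increasing homeomorphism $\gamma:[0,L)\to\R_+$, depending only on $R$ and $f$, such that every solution with $\bar u<L$ satisfies, for all $t\ge0$,
\begin{equation}\label{eq:iss}
v(t)\le\beta(v(0),t)+\gamma(\bar u).
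\end{equation}
On each interval $[0,U]$ with $0<U<L$, the gain $\gamma$ agrees with some $\mu\in\mc K_\infty$, and the network is Strong iISS.
\end{enumerate}
\end{theorem}

\medskip

\begin{IEEEproof}
We define functions $\alpha$ and $\beta$ and show that, for all $h,t\ge0$,
\begin{equation}\label{eq:master}
v(t)\le\beta(v(0),t)+h+2\int_0^t\big(u(\tau)-\alpha(h)\big)^+\dd\tau.
\end{equation}

\emph{The function $\alpha$.}
The function $\rho(h)=\inf\{W(y):V(y)\ge h\}$ is non-decreasing and tends to $L$. Hence
\[
\alpha(h)=\frac1{1+h}\int_0^h\rho(\theta)\dd\theta=\frac h{1+h}\int_0^1\rho(\theta h)\dd\theta
\]
is continuous and non-decreasing, vanishes at $0$, and tends to $L$. Since $\alpha(h)\le\frac h{1+h}\rho(h)$ and $\rho(V)\le W$, we have
\begin{equation}\label{eq:split}
W\ge\alpha(V)+D,\qquad\text{where } D:=\frac W{1+V}.
\end{equation}
If $L>0$, then $W$ is bounded away from zero near infinity, and on every compact set that omits the origin. In that case $\rho(h)>0$ for $h>0$, so $\alpha$ is strictly increasing and maps $\R_+$ homeomorphically onto $[0,L)$.

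\emph{The function $\beta$.}
Put
\begin{equation}\label{eq:b}
b(r,t)=\sup_{y\in\mc X}\min\big\{V(y),\ 2r-V(y)-tD(y)\big\}.
\end{equation}
This is non-decreasing in $r$ and non-increasing in $t$. Taking $y=0$ gives $b\ge0$, and averaging the two entries gives $b\le r$. For $r\le r_0$, only points with $V(y)\le2r_0$ matter. As $D$ is bounded on this set, $b$ is locally a supremum of functions of $(r,t)$ with a common Lipschitz constant, and so is continuous.

Given $r$ and $\varepsilon>0$, choose $\delta>0$ with $D\ge\delta$ on the compact set $\{\varepsilon\le V\le2r\}$. For $t\ge2r/\delta$, the second entry in~\eqref{eq:b} is negative whenever the first is at least $\varepsilon$, so $b(r,t)\le\varepsilon$. Therefore $\beta(r,t)=b(r,t)+re^{-t}$ is in $\mc{KL}$.

\emph{The inequality.}
Fix $h$ and $t$, let $r=v(0)$, and let $J$ be the integral in~\eqref{eq:master}. By~\eqref{eq:balance} and~\eqref{eq:split},
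\begin{equation}\label{eq:drift}
\dot v\le(u-\alpha(h))^+-D(x)\qquad\text{wherever } v>h.
\end{equation}
If $v\le h$ at some time in $[0,t]$, integrating from the last such time gives $v(t)\le h+J$, which implies~\eqref{eq:master}.

Otherwise, \eqref{eq:drift} applies throughout $[0,t]$. Let $s\in[0,t]$ minimize $D(x(s))$, and put $y=x(s)$. Integrating over $[s,t]$, $[0,s]$, and $[0,t]$ gives, respectively,
\begin{align*}
v(t)&\le V(y)+J,\\
V(y)&\le r+J,\\
v(t)&\le r+J-tD(y).
\end{align*}
The first inequality and the sum of the other two yield
\[
v(t)-2J\le\min\{V(y),\ 2r-V(y)-tD(y)\}\le b(r,t),
\]
and~\eqref{eq:master} follows again.

\emph{The two bounds.}
Taking $h=0$ in~\eqref{eq:master} gives~\eqref{eq:iiss}. If $L>0$, let $\gamma=\alpha^{-1}$. For $\bar u<L$, the choice $h=\gamma(\bar u)$ makes the integral vanish and gives~\eqref{eq:iss}. For $0<U<L$, take $\mu(c)=\gamma(\min\{c,U\})+(c-U)^+$. Since $\norm x\le v\le K\norm x$ and $u\le K\norm\lambda$, the two bounds give Definition~\ref{def:strong} with $U_0=U/K$.
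\end{IEEEproof}

\medskip

\begin{remark}
Theorem~\ref{thm:main} contains~\cite[Theorem~1]{nc}. The iISS bound there is~\eqref{eq:iiss}, with $\mu_1(c)=2c$ and $\mu_2(c)=c$. The inflow condition there is exactly $\bar u<L$, which forces $L>0$. For any inflow satisfying it, \eqref{eq:iss} with $U\in(\bar u,L)$ is the asserted ISS bound, with a gain in $\mc K_\infty$. If $L=\infty$, then $\gamma$ itself is in $\mc K_\infty$. If $L$ is finite, one cannot in general ask for a single $\mc K_\infty$ gain that serves all inflows with $\bar u<L$; see Example~\ref{ex:gain}.
\end{remark}

\section{Weighted Norms and Differential Inclusion Dynamics}\label{sec:diffinc}

If an empty link can be offered service, its actual outflow $z_i$ may be smaller than $f_i(x)$. In~\cite{nc}, this is modeled by
\begin{equation}\label{eq:incl}
\begin{gathered}
\dot x=\lambda-(I-R^T)z,\\
0\le z\le f(x),\qquad x^T(z-f(x))=0.
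\end{gathered}
\end{equation}
The proof above covers this model, and allows arbitrary positive weights on the links.

\begin{proposition}\label{prop:incl}
Let Assumption~\ref{ass:routing} hold, and let $f\ge0$ be continuous with $f_i(y)>0$ whenever $y_i>0$. For a vector $w>0$, redefine
\[
V(y)=w^TPy,\quad u=w^TP\lambda,\quad W(y)=\sum_{i:\,y_i>0}w_if_i(y),
\]
and define $v$, $\bar u$, and $L$ accordingly. Then the conclusions of Theorem~\ref{thm:main} hold for all locally absolutely continuous solutions of~\eqref{eq:incl} in $\mc X$, with $\beta$ and $\gamma$ depending also on $w$.
\end{proposition}

\begin{IEEEproof}
The function $V$ still lies between two positive multiples of the norm. The constraints give $z\ge0$, and $z_i=f_i(x)$ whenever $x_i>0$. Hence $\dot v=u-w^Tz\le u-W(x)$, which is enough for~\eqref{eq:drift}. The function $W$ is locally bounded and lower semicontinuous, and it vanishes only at the origin. In the proof of Theorem~\ref{thm:main}, continuity of $W$ served only to make $W$, $D$, and $D(x(\cdot))$ bounded on compact sets and attain their minima there. These properties persist, so that proof applies.
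\end{IEEEproof}

\medskip

The choice $w=\one$ gives~\cite[Theorem~3]{nc}. For~\eqref{eq:dyn} with finite capacities $c_i=\sup f_i$, the choice $z=f(x)$ and $w_i=1/c_i$ gives the weighted ISS bound under the condition
\[
\esssup_{t\ge0}\sum_{i\in\mc E}\frac{(P\lambda(t))_i}{c_i}<\liminf_{\norm y\to\infty}\sum_{i\in\mc E}\frac{f_i(y)}{c_i}.
\]
This is~\cite[Theorem~2]{nc}, with the flow functions in its hypothesis read as the normalized ones.

\section{Examples}\label{sec:examples}

Both examples have one link, $R=0$, and a constant inflow. Thus $v=x$ and $u=\lambda$, and Assumptions~\ref{ass:routing} and~\ref{ass:flow} hold.

\begin{example}[The gain near the threshold]\label{ex:gain}
Let $f(x)=x/(1+x)$, so that $L=1$. For $\lambda<1$, the point $\lambda/(1-\lambda)$ is an equilibrium. Starting there and letting $t\to\infty$ shows that any gain in~\eqref{eq:iss} satisfies $\gamma(\lambda)\ge\lambda/(1-\lambda)$. A function in $\mc K_\infty$ is bounded on $[0,1)$, so none can serve all these inflows.
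\end{example}

\begin{example}[A vanishing threshold]
Let $f(x)=x/(1+x^2)$, so that $L=0$. The network is iISS by~\eqref{eq:iiss}. For any $\lambda>0$, however, $\dot x\ge\lambda-1/x\ge\lambda/2$ when $x\ge2/\lambda$, so the solution starting at $2/\lambda$ diverges. The network is not Strong iISS, and the hypothesis $L>0$ cannot be omitted from that conclusion.
\end{example}

\section{Conclusions}

Under Assumptions~\ref{ass:routing} and~\ref{ass:flow}, the iISS bound and the ISS bound for loads with $\bar u<L$ are the cases $h=0$ and $h=\gamma(\bar u)$ of inequality~\eqref{eq:master}. Its proof needs only the mass balance, integration, and compactness. The formula for $\beta$ was chosen to keep the proof short, and we make no claim that it gives the best decay rate for a particular network.

\end{document}
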